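# Reliable approximation of rank-one convex envelopes on scattered nodes: the optimal overlap of smooth shape functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartels' algorithm computes guaranteed upper bounds for the rank-one convex envelope of $f:\mathbb R^{n\times m}\to\mathbb R$ by interpolating between $2^{nm}$ nodes of a uniform grid. We construct a variant for arbitrary nodes of fill distance $d$. It also gives upper bounds, and it converges linearly in $d$ if the lamination depth is finite and $f$ equals its envelope outside a ball. Its shape functions are smooth, and at most $N+nm$ of them are positive at any point, where $N=\binom{n+m}{n}$. For random nodes this number is almost surely optimal among differentiable shape functions, while continuous ones require at least $N+(n-1)(m-1)$. The proofs rest on two geometric results. Almost every set of at most $N-n-m+1$ matrices equals its rank-one convex hull, whereas the hulls of an open set of $N$-tuples contain a common ball.

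**Mathematics Subject Classification.** 65K10, 49J45, 52A30, 74G65.

**Keywords and phrases.** Rank-one convex envelope, rank-one convex hull, scattered nodes, lower bound, microstructure.

## 1. Introduction

Variational models of microstructure [1] lead to the problem

$$(M)\qquad \text{Minimize } \int_\Omega f(\nabla u)\,dx\ \text{ among } u:\Omega\subset\mathbb R^m\to\mathbb R^n \text{ with given boundary values}$$

for a non-convex density $f$. The macroscopic behaviour of $(M)$ is governed by the quasiconvex envelope of $f$, which is rarely known. The rank-one convex envelope $f^{rc}$ bounds it from above (see e.g. [5]). A numerical approximation of $f^{rc}$ inherits this property if it is *reliable*, i.e. if it never falls below $f^{rc}$.

Algorithms for $f^{rc}$ were analysed by Dolzmann [6] and by Dolzmann and Walkington [7]. Bartels [3] obtained linear convergence by admitting interpolated values. His scheme is reliable because the $2^{nm}$ multilinear shape functions of a cube are the weights of a laminate. He remarks in [3, Sect. 2] that reliability is unclear for non-uniform nodes, and later methods such as [2, 17] also use Cartesian grids. The difficulty is that nodes in general position have no rank-one connections.

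We show that reliability can be achieved on arbitrary nodes and determine how many smooth shape functions must then overlap. For $3\times3$ matrices the answer is $29$, compared with $512$ for the multilinear element. Piecewise affine interpolation, which uses only $nm+1$ nodes, can converge to a wrong limit.

The underlying question is how many matrices *in general position* are needed for a non-trivial rank-one convex hull. In $\mathbb R^{2\times2}$ four suffice, since $T_4$ configurations persist under perturbation [16, 19]. Five-point configurations in this space are studied in [9, 12], and the analogous question for separate convexity in [15]. The closest result in general dimensions is Kirchheim's stability theorem for hulls [11], which uses sufficiently fine finite nets to produce Lipschitz maps with finitely many pairwise incompatible gradients. The existence of reliable schemes with some large overlap is in the spirit of that theorem, and our contribution is the count. We locate the required number of matrices between $\binom{n+m}{n}-(n+m-2)$ and $\binom{n+m}{n}$.

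Section 2 contains the algorithm and the main results, and Section 3 some facts about hulls. The proofs occupy Sections 4–6. Section 7 gives two examples.

## 2. Iterative algorithm and main results

Throughout, $n,m\ge2$ and
$$N:=\binom{n+m}{n}.$$
We write $|\cdot|$ for the Frobenius norm, $B_\rho(F)$ for closed balls, and $B_\rho:=B_\rho(0)$. A *node set* is a locally finite set $\mathcal N\subset\mathbb R^{n\times m}$. It is *$d$-dense* if it meets every ball of radius $d$.

**Definition 2.1.** A *reliable system of radius $\rho<\infty$* on $\mathcal N$ is a family of functions $\varphi_z:\mathbb R^{n\times m}\to[0,1]$, $z\in\mathcal N$, such that $\varphi_z=0$ outside $B_\rho(z)$, $\sum_z\varphi_z=1$, and
$$\mathcal Ig:=\sum_{z\in\mathcal N}g(z)\varphi_z\ \ge\ g\qquad\text{for all rank-one convex } g:\mathbb R^{n\times m}\to\mathbb R. \tag{2.1}$$
Its *stencil* at $F$ is $S(F):=\{z:\varphi_z(F)>0\}$, and its *overlap* is $\sup_F\#S(F)$.

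We do not require $\mathcal Ig=g$ at the nodes. Condition (2.1) is necessary already for the initial approximation $\mathcal If$ to lie above $f^{rc}$ for every $f$. This remains true if only coercive $f$ are admitted, because $\max\{g,|\cdot|^2-\kappa\}$ equals $g$ on a given ball for large $\kappa$.

Let $f$ be locally Lipschitz and bounded below. The Kohn–Strang iterates [13] are $f^{(0)}:=f$ and
$$f^{(k+1)}(F):=\inf\big\{\theta f^{(k)}(G_1)+(1-\theta)f^{(k)}(G_2)\big\}, \tag{2.2}$$
where $\theta\in[0,1]$, $F=\theta G_1+(1-\theta)G_2$ and $\operatorname{rank}(G_1-G_2)\le1$. They decrease to $f^{rc}$.

Fix $r,d>0$ and a finite set $\mathcal R_d$ of unit rank-one matrices such that every unit rank-one matrix is within distance $d$ of $\mathcal R_d$. Set $u^{(0)}:=f$ on $\mathcal N$. At nodes outside $B_r$ keep $u^{(k)}:=f$ for all $k$. At nodes $z\in B_r$ let $u^{(k+1)}(z)$ be the smaller of $u^{(k)}(z)$ and
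$$\min_{R\in\mathcal R_d}\ \min_{1\le i,j\le\lceil 2r/d\rceil}\ \frac{j\,\mathcal Iu^{(k)}(z+idR)+i\,\mathcal Iu^{(k)}(z-jdR)}{i+j}. \tag{2.3}$$

**Theorem A.** *There is $c_0=c_0(n,m)$ such that every $d$-dense node set carries a reliable system of $C^\infty$ functions with radius $c_0d$ and overlap at most $N+nm$. For this system, $\mathcal Iu^{(k)}\ge f^{rc}$ for all $k\ge0$. If in addition $f(F)=f^{rc}(F)$ for $|F|\ge r$, $f^{(L)}=f^{rc}$, and $(1+c_0)d\le r$, then*
$$\|\mathcal Iu^{(L)}-f^{rc}\|_{L^\infty(B_r)}\le\big((2+3r+c_0)L+c_0\big)\,d\,|f|_{Lip(B_{9r})}.$$

**Theorem B.** *Let the node set $\mathcal N$ consist of an infinite sequence of independent random matrices, each with an absolutely continuous law. Almost surely, every reliable system on $\mathcal N$, of any radius, has the following properties.*

(i) *$\#S(F)\ge N-n-m+2$ for every $F\notin\mathcal N$.*

(ii) *If the $\varphi_z$ are continuous, the overlap is at least $N+(n-1)(m-1)$.*

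(iii) *If the $\varphi_z$ are differentiable, the overlap is at least $N+nm$.*

For instance, move the points of a uniform grid independently and uniformly within balls of an arbitrarily small radius. The least overlap of a smooth reliable system is then almost surely *equal* to $N+nm$.

| $n\times m$ | $N$ | bound (i) | bound (ii) | optimal smooth overlap | multilinear element |
|---|---|---|---|---|---|
| $2\times2$ | 6 | 4 | 7 | 10 | 16 |
| $2\times3$ | 10 | 7 | 12 | 16 | 64 |
| $3\times3$ | 20 | 16 | 24 | 29 | 512 |

The *rank-one convex hull* $K^{rc}$ of a finite set or tuple $K$ consists of all $F$ such that $g(F)\le\max_Kg$ for every rank-one convex $g$. Both theorems rely on the following result.

**Theorem C.** (i) *If $1\le s\le N-n-m+1$, then $\{P_1,\dots,P_s\}^{rc}=\{P_1,\dots,P_s\}$ for almost every $(P_1,\dots,P_s)\in(\mathbb R^{n\times m})^s$.*

(ii) *There are $X_1,\dots,X_N\in\mathbb R^{n\times m}$ such that $B_1\subset\{P_1,\dots,P_N\}^{rc}$ whenever $|P_i-X_i|\le1$ for all $i$.*

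**Remark 2.1.** (i) Theorem B(i) is not a consequence of the linearity of $\mathcal I$. If $F\notin K^{rc}$, take a rank-one convex $g$ with $g\le0$ on $K$ and $g(F)>0$. For large $\kappa$, the coercive rank-one convex functions $\max\{0,tg,|\cdot|^2-\kappa\}$, $t>0$, vanish on $K$ and take arbitrarily large values at $F$. The values of $f$ on $K$ therefore give no upper bound at all for $f^{rc}(F)$.

(ii) Theorem C(i) is sharp for $n=m=2$, by the stability of $T_4$ configurations. We do not know whether it is sharp in general, nor whether Theorem B(ii) is. We do not estimate $c_0$, which may be large.

## 3. Preliminaries

Let $T(F)$ be the vector of all minors of $F$, including the empty minor $1$. It has $\sum_k\binom nk\binom mk=N$ components and is affine along rank-one lines. Linear combinations of its components are called *null Lagrangians*. Distinct minors have no monomial in common, so they are linearly independent. Hence
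$$T(O)\text{ spans }\mathbb R^N\text{ for every non-empty open }O\subset\mathbb R^{n\times m}. \tag{3.1}$$
Since $1$ and the entries of $F$ are components of $T(F)$, the vector $T(F)$ and the range of $DT(F)$ together span a space of dimension $nm+1$.

Hulls commute with translations and dilations. They contain every rank-one segment whose endpoints they contain, and $K\subset(K')^{rc}$ implies $K^{rc}\subset(K')^{rc}$. The first lemma is the standard duality between hulls and laminates.

**Lemma 3.1.** *Let $K=(P_1,\dots,P_s)$ and $F\in K^{rc}$. There is a probability vector $\lambda$ such that $g(F)\le\sum_i\lambda_ig(P_i)$ for all rank-one convex $g$. It satisfies $\sum_i\lambda_iT(P_i)=T(F)$. If $s=N$ and $K^{rc}$ has interior points, then the $T(P_i)$ form a basis of $\mathbb R^N$.*

*Proof.* The vectors $(g(P_i)-g(F))_i$, with $g$ rank-one convex, form a convex cone that misses the open negative orthant. A separating hyperplane provides $\lambda$. Testing with the minors and their negatives gives the identity. A null Lagrangian that vanishes on $K$ vanishes on $K^{rc}$, so the last claim follows from (3.1). ∎

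The next lemma isolates the maximum principle behind the $T_4$ configuration. We call the operation in it an *exchange*.

**Lemma 3.2.** *Let $P$ be an entry of $K$, let $Y\in K^{rc}$ with $\operatorname{rank}(Y-P)=1$, and let $t\ge0$. If $K'$ arises from $K$ by replacing $P$ with $P':=P-t(Y-P)$, then $K^{rc}\subset(K')^{rc}$.*

*Proof.* Let $g$ be rank-one convex with $g\le0$ on $K'$, and suppose $g(P)>0$. Then $g(Y)\le\max_Kg=g(P)$. Since $P=(P'+tY)/(1+t)$, we obtain $g(P)\le\frac t{1+t}g(P)$, a contradiction. Thus $K\subset(K')^{rc}$. ∎

**Lemma 3.3.** *Let $H=K^{rc}$, $P\in H$, $Q\in\operatorname{int}H$ and $\operatorname{rank}(Q-P)=1$. Then the rank-one matrices $R$ with $P+R\in\operatorname{int}H$ span $\mathbb R^{n\times m}$, and the segment $(P,Q]$ lies in $\operatorname{int}H$.*

*Proof.* Write $Q-P=a\otimes b$. Let $R_1,\dots,R_p$, $p=4nm$, be the matrices $(a\pm\eta e_i)\otimes(b\pm\eta e_j)$ with independent signs. For small $\eta>0$ they have rank one and $P+R_l\in\operatorname{int}H$. Their mean is $Q-P$. They span $\mathbb R^{n\times m}$, because the alternating sum over the four choices of signs is $4\eta^2e_i\otimes e_j$.

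For $t\in[0,\tau]^p$ put $G_0:=P$ and $G_l:=G_{l-1}+t_lR_l$. If $\tau\in(0,1)$ is small, then $G_{l-1}+R_l\in H$ for all $l$, and by induction $G_l\in H$. The map $t\mapsto G_p$ is affine and onto, hence open. Taking all $t_l$ equal shows that $P+\sigma(Q-P)\in\operatorname{int}H$ for small $\sigma>0$. Finally, a rank-one segment between two interior points of $H$ is interior, since its small translates lie in $H$. ∎

## 4. Proof of Theorem C

We begin with the lower bound. The differentiation argument below is modelled on Terracini's lemma for secant varieties. We use three facts from semialgebraic geometry [8, Chaps. 2, 3, 6, 7]:

- A semialgebraic set is null or has interior points.
- A projection of a semialgebraic set is semialgebraic, and there is a semialgebraic section over it.
- A semialgebraic map on an open set is $C^1$ on a dense open subset.

**Lemma 4.1.** *Let $s\le N-n-m+1$. For almost every $(P_1,\dots,P_s)$, the space $E:=\operatorname{span}\{T(P_1),\dots,T(P_s)\}$ contains no vector $DT(P_i)R$ with $\operatorname{rank}R=1$.*

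*Proof.* The vector $DT(P_i)R$ is not a multiple of $T(P_i)$. By symmetry it therefore suffices to consider $s\ge2$ and the tuples for which
$$DT(P_1)(a\otimes b)=\sum_{i=1}^s\lambda_iT(P_i) \tag{4.1}$$
has a solution with $a\ne0$, $b\ne0$ and $\lambda_2\ne0$. These tuples form a semialgebraic set. If it is not null, there is a product of non-empty open sets $O_1\times\dots\times O_s$ on which $a,b,\lambda$ can be chosen as $C^1$ functions.

Differentiate (4.1) with respect to $P_2$. Since $\lambda_2\neq0$, we find
$$E+\operatorname{ran}DT(P_2)\ \subset\ E+DT(P_1)\{a'\otimes b+a\otimes b':a'\in\mathbb R^n,\ b'\in\mathbb R^m\}.$$
The last summand has dimension $n+m-1$ and shares the non-zero vector (4.1) with $E$. So the left-hand side has dimension at most $s+n+m-2$ throughout the product.

Now fix $P_2\in O_2$. By (3.1), the other $s-1$ points can be chosen successively in their sets $O_i$ so that the left-hand side has dimension $\min\{N,nm+s\}$. This exceeds $s+n+m-2$, a contradiction. ∎

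*Proof of Theorem C(i).* Let $K=\{P_1,\dots,P_s\}$ be as in Lemma 4.1, and let $\Pi$ be the orthogonal projection onto $E^\perp$. The function $|\Pi T|^2$ vanishes on $K$. Its second derivative at $F$ in a unit rank-one direction $R$ is $2|\Pi DT(F)R|^2\ge0$. By compactness, this has a positive lower bound, uniformly in $R$, for $F$ in a neighbourhood $O$ of $K$.

Choose $\chi\in C_c^\infty(O)$ with $\chi=1$ on $K$ and $\chi<1$ elsewhere. For large $\kappa$, the function $g:=\kappa|\Pi T|^2-\chi$ is rank-one convex. It equals $-1$ on $K$ and exceeds $-1$ elsewhere. Hence $K^{rc}=K$. ∎

For part (ii) we start from a configuration with many rank-one connections and move it into general position by exchanges. A matrix is *totally nonnegative* (*totally positive*) if all its minors are nonnegative (positive). The matrix $(x_j^i)$ is totally positive whenever $0<x_1<x_2<\cdots$, see [18].

Let $W\in\mathbb R^{m\times n}$ be totally positive, and set
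$$A:=\begin{pmatrix}\mathrm{Id}_n\\ W\end{pmatrix}\in\mathbb R^{(n+m)\times n},\qquad C:=\begin{pmatrix}0\\ \mathrm{Id}_m\end{pmatrix}\in\mathbb R^{(n+m)\times m}.$$
For an $n$-element set $I\subset\{1,\dots,n+m\}$, let $A_I$ and $C_I$ consist of the rows indexed by $I$. For $Z\in\mathbb R^{n\times(n+m)}$, let $Z_I$ consist of the corresponding columns.

Up to a sign depending only on $I$, the number $\det(\mathrm{Id}_n|Y)_I$ is a minor of $Y\in\mathbb R^{n\times m}$. As $A^T=(\mathrm{Id}_n|W^T)$, all $A_I$ are invertible, and
$$\det(\mathrm{Id}_n|Y)_I\,\det A_I\ge0\quad\text{for all $I$ if $Y$ is totally nonnegative.} \tag{4.2}$$
Let $H_0$ be the hull of the $N$ matrices
$$P_I:=A_I^{-1}C_I .$$
Note that $P_{\{1,\dots,n\}}=0$.

The next proof uses Jacobi's weights for least squares solutions (see [4]). Its splitting is the conditioning of a determinantal measure [14].

**Lemma 4.2.** (a) *If $\#(I\cap J)=n-1$, then $\operatorname{rank}(P_I-P_J)=1$.*

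(b) *If $Y$ is totally nonnegative, then $\Phi(Y):=(\mathrm{Id}+YW)^{-1}Y$ is defined and belongs to $H_0$.*

*Proof.* (a) The $n-1$ independent rows of $A$ indexed by $I\cap J$ annihilate $P_I-P_J$, so its rank is at most one. If $P_I=P_J$, then $n+1$ rows of the invertible matrix $(A|C)$ lie in the row space of $(\mathrm{Id}|P_I)$, which is impossible.

(b) Call $Z$ *admissible* if $ZA=\mathrm{Id}$ and $p_I:=\det Z_I\det A_I\ge0$ for all $I$. By the Cauchy–Binet formula, $p$ is then a probability vector. The same formula and (4.2) give $\det(\mathrm{Id}+YW)\ge1$. Hence $Z=(\mathrm{Id}+YW)^{-1}(\mathrm{Id}|Y)$ is admissible, and $ZC=\Phi(Y)$.

We show that $ZC\in H_0$ for every admissible $Z$, by induction on the number of non-zero $p_I$. If only one $p_I$ is non-zero, Cramer's rule shows that the columns of $Z$ outside $I$ vanish. Then $Z_I=A_I^{-1}$ and $ZC=P_I$.

Otherwise there is an index $i$ with $\theta:=\sum_{I\ni i}p_I\in(0,1)$. Let $w$ be the $i$-th column of $Z$ and $a_i$ the $i$-th row of $A$. Let $Z_t$ arise from $Z$ by multiplying this column by $t>0$. Then $Z_tA=\mathrm{Id}+(t-1)wa_i$. By Cauchy–Binet its determinant is $1+(t-1)\theta$, so $a_iw=\theta$. It follows that
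$$(Z_tA)^{-1}Z_t=Z+\frac{t-1}{1+(t-1)\theta}\;w\,(e_i^T-a_iZ).$$
As $t\to0$ and $t\to\infty$, the scalar factor tends to $-1/(1-\theta)$ and $1/\theta$. The limits $Z^-$ and $Z^+$ are admissible. Their probability vectors are $p$ conditioned on $i\notin I$ and on $i\in I$, so $Z^\pm C\in H_0$ by induction. These two matrices differ by a matrix of rank at most one, and $ZC$ lies between them. ∎

The following chain links the vertex $0$ to the interior of $H_0$.

**Lemma 4.3.** *Let $\mu:=\min\{n,m\}$. There are matrices $Q_1=0,Q_2,\dots,Q_{\mu+1}$ and $Y_1,\dots,Y_\mu\in H_0$, with $Y_\mu\in\operatorname{int}H_0$, such that for $j=1,\dots,\mu$*
$$\operatorname{rank}(Y_j-Q_{j+1})=1\quad\text{and}\quad Q_j\text{ lies in the open segment }(Q_{j+1},Y_j). \tag{4.3}$$

*Proof.* We first construct such matrices with the cone of totally nonnegative matrices in place of $H_0$. Put $x_j:=j$ for $1\le j\le\mu$. Put $y_1:=\mu+1$ and $y_j:=j$ for $2\le j\le\mu$. With $c_1:=\varepsilon$ and $c_j:=\varepsilon^2$ for $j\ge2$, define
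$$R_j:=(x_j,x_j^2,\dots,x_j^n)\otimes(y_j,y_j^2,\dots,y_j^m),\qquad Q_j:=-\sum_{i<j}c_iR_i,\qquad Y_j:=Q_j+R_j.$$
Then (4.3) holds for every $\varepsilon>0$.

The minors of $Y_j$ of order $k>j$ vanish. By Cauchy–Binet, a minor of order $1\le k\le j$ equals
$$\sum_{J\subset\{1,\dots,j\},\ \#J=k}\alpha_J\,\beta_J\prod_{i\in J\setminus\{j\}}(-c_i).$$
Here $\alpha_J$ and $\beta_J$ are generalized Vandermonde determinants in $(x_i)_{i\in J}$ and $(y_i)_{i\in J}$. We have $\alpha_J>0$. The sign of $\beta_J$ is $(-1)^{k-1}$ if $1\in J$, because $y_1$ is the largest of the $y_i$, and it is positive otherwise.

If $k=1$, the term $J=\{j\}$ is a positive constant and the others are $O(\varepsilon)$. If $k\ge2$, the terms with $\{1,j\}\subset J$ are positive multiples of $\varepsilon^{2k-3}$ and the others are $O(\varepsilon^{2k-2})$. For small $\varepsilon$, all $Y_j$ are therefore totally nonnegative. Moreover $Y_\mu$ is totally positive, hence interior to the cone.

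Since $\Phi(0)=0$ and $D\Phi(0)$ is the identity, $\Phi$ is a diffeomorphism on a small open ball about $0$ in which $\det(\mathrm{Id}+YW)>0$. If $Y$ and $Y+s\,a\otimes b$ lie in this ball, the Sherman–Morrison formula gives
$$\Phi(Y+s\,a\otimes b)=\Phi(Y)+\frac{s}{1+s\beta}\,(\mathrm{Id}+YW)^{-1}(a\otimes b)(\mathrm{Id}+WY)^{-1},$$
where $\beta=b^TW(\mathrm{Id}+YW)^{-1}a$. The number $1+s\beta$ is a quotient of two positive determinants. Thus $\Phi$ maps rank-one segments in the ball monotonically onto rank-one segments.

Multiply all $Q_j$ and $Y_j$ by a common small positive factor and apply $\Phi$. By Lemma 4.2(b), the images have the required properties. ∎

**Proposition 4.1.** *There is a tuple $(V_1,\dots,V_N)$ with hull $H$ such that every $V_i$ is rank-one connected to a point of $\operatorname{int}H$.*

*Proof.* Start from $(P_I)_I$ and replace the entry $Q_1=0$ successively by $Q_2,\dots,Q_{\mu+1}$. By (4.3) these steps are exchanges, so the resulting hull $H_1$ contains $H_0$. The new entry $Q_{\mu+1}$ is rank-one connected to $Y_\mu\in\operatorname{int}H_1$.

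Lemma 3.3 with $(P,Q)=(Q_{\mu+1},Y_\mu)$ gives $Q_\mu\in\operatorname{int}H_1$. Applying it with $(P,Q)=(Y_j,Q_{j+1})$ for $j=\mu-1,\dots,1$ gives $0=Q_1\in\operatorname{int}H_1$.

Enumerate the sets $I$, beginning with $\{1,\dots,n\}$, so that each later $I$ shares $n-1$ elements with some earlier $J$. Suppose that all earlier $P_J$ are interior to the current hull. By Lemma 4.2(a), replacing $P_I$ by $2P_I-P_J$ is an exchange. The new entry is rank-one connected to the interior point $P_J$. By Lemma 3.3, the midpoint $P_I$ of these two matrices is interior to the new hull, so the induction continues. Since hulls only grow, the final tuple has the asserted property. ∎

*Proof of Theorem C(ii).* By Lemma 3.3, for each $i$ there is a basis $R_{i,1},\dots,R_{i,nm}$ of $\mathbb R^{n\times m}$ consisting of rank-one matrices with $V_i+R_{i,j}\in\operatorname{int}H$. For $t\in[0,\tau]^{N\times nm}$ put
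$$V_i(t):=V_i-\sum_jt_{ij}R_{i,j},\qquad K(t):=(V_1(t),\dots,V_N(t)).$$
Choose $\tau>0$ so small that $V_i(t)+R_{i,j}\in H$ for all $t,i,j$. As long as the hull contains $H$, increasing one coordinate $t_{ij}$ is an exchange. Starting from $t=0$ and increasing one coordinate at a time, we obtain
$$H\subset K(t')^{rc}\subset K(t)^{rc}\qquad\text{for }0\le t'\le t\le\tau\text{ componentwise.} \tag{4.4}$$
As $t$ ranges over $(0,\tau)^{N\times nm}$, the $V_i(t)$ range independently over $N$ non-empty open parallelepipeds. Choose a closed ball in each of them and one in $H$, all of the same radius. A translation and a dilation give the claim. ∎

## 5. Proof of Theorem A

Theorem C(ii) allows each of the $N$ nodes of a stencil to be changed independently of the others. We arrange these changes so that at most $nm$ additional nodes are in use at any point. The tool is a simultaneous version of Lebesgue's brick tiling.

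**Lemma 5.1.** *Let $p,M\ge1$ and $d>0$. There are $M$ locally finite smooth partitions of unity $(\psi_{i,\alpha})_\alpha$, $i=1,\dots,M$, on $\mathbb R^p$ such that each $\psi_{i,\alpha}$ is supported in a ball $B_d(x_{i,\alpha})$ and at most $M+p$ of all these functions are positive at any point.*

*Proof.* We claim that there are $M$ tilings of $\mathbb R^p$ by closed axis-parallel unit cubes, with corners in $h\mathbb Z^p$ for some $h>0$ with $1/h\in\mathbb N$, such that
$$\sum_{i=1}^M(k_i(x)-1)\le p\qquad\text{for all }x. \tag{5.1}$$
Here $k_i(x)$ counts the cubes of the $i$-th tiling that contain $x$.

We use induction on $p$, for all $M$ at once. The case $p=0$ is trivial. Given $2M$ such tilings $\mathcal T_i^0,\mathcal T_i^1$ of $\mathbb R^{p-1}$, let the $i$-th tiling of $\mathbb R^p$ consist of the cubes
$$Q\times[j+i/M,\ j+1+i/M],\qquad j\in\mathbb Z,\quad Q\in\mathcal T_i^{\,j\bmod2}.$$
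For $x=(x',x_p)$, at most one $i$ satisfies $x_p-i/M\in\mathbb Z$. For this index,
$$k_i(x)-1=(k_i^0(x')-1)+(k_i^1(x')-1)+1.$$
For every other index, $k_i(x)$ equals $k_i^0(x')$ or $k_i^1(x')$. This proves (5.1).

Enlarge each cube by $h/3$ in the maximum norm. Suppose $x$ lies in several enlarged cubes, and round each coordinate of $x$ that is within $h/3$ of $h\mathbb Z$ to the nearest point of $h\mathbb Z$. The resulting point lies in all the corresponding original cubes. So (5.1) persists for the enlarged cubes.

For every cube take a smooth nonnegative function that is positive on it and supported in its enlargement. Normalize these functions within each tiling, and rescale $\mathbb R^p$. ∎

**Proposition 5.1.** *Every $d$-dense node set carries a smooth reliable system with overlap at most $N+nm$ and radius $c_0d$, where $c_0:=2+2\max_i|X_i|$.*

*Proof.* Apply Lemma 5.1 with $p=nm$ and $M=N$. For every $(i,\alpha)$ choose a node
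$$z_{i,\alpha}\in B_d(x_{i,\alpha}+2dX_i).$$
For a multi-index $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_N)$ put $\Psi_{\boldsymbol\alpha}:=\prod_i\psi_{i,\alpha_i}$. These products form a locally finite smooth partition of unity.

Suppose $\Psi_{\boldsymbol\alpha}(F)>0$. Then
$$|z_{i,\alpha_i}-F-2dX_i|\le2d\qquad\text{for all }i. \tag{5.2}$$
By Theorem C(ii), the hull of these $N$ nodes contains $B_{2d}(F)$. By Lemma 3.1, the linear system
$$\sum_{i=1}^N\lambda_i^{\boldsymbol\alpha}(G)\,T(z_{i,\alpha_i})=T(G)$$
has a unique solution for every $G$, and this solution is polynomial in $G$. Wherever $\Psi_{\boldsymbol\alpha}(G)>0$, it must be the probability vector of Lemma 3.1 for the point $G$.

Omitting those $\boldsymbol\alpha$ with $\Psi_{\boldsymbol\alpha}\equiv0$, define
$$\varphi_z:=\sum_{\boldsymbol\alpha}\Psi_{\boldsymbol\alpha}\sum_{i:\ z_{i,\alpha_i}=z}\lambda_i^{\boldsymbol\alpha}.$$
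These functions are smooth and nonnegative and sum to one. Averaging the inequalities of Lemma 3.1 gives (2.1). If $\varphi_z(F)>0$, then $z=z_{i,\alpha}$ for some pair with $\psi_{i,\alpha}(F)>0$. There are at most $N+nm$ such pairs, and $|z-F|\le c_0d$ by (5.2). ∎

The error analysis follows [3]. The next lemma adapts observations from [3, 6].

**Lemma 5.2.** *Suppose $f(F)=f^{rc}(F)$ for $|F|\ge r$, and let $\Lambda:=|f|_{Lip(B_{9r})}$. For $F\in B_r$, the infimum in (2.2) may be restricted to $G_1,G_2\in B_r$. Moreover, $|f^{(k)}|_{Lip(B_{4r})}\le\Lambda$ for all $k$.*

*Proof.* For $|F|\ge r$ all $f^{(k)}(F)$ equal $f^{rc}(F)$, so $G_1=G_2=F$ is optimal. Let $|F|<r$, $F\in(G_1,G_2)$ and $|G_1|>r$. Let $G_1'$ be the point of norm $r$ in $(F,G_1)$. Let $\ell$ be the affine function on the segment that agrees with $f^{(k)}$ at $G_1$ and $G_2$. Since $f^{rc}\le f^{(k)}$ and $f^{rc}$ is convex on the segment,
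$$f^{(k)}(G_1')=f^{rc}(G_1')\le\ell(G_1').$$
Replacing $G_1$ by $G_1'$ therefore does not increase the value in (2.2). The same applies to $G_2$.

Consequently $f^{(k)}(F)$ is the infimum of $\int f\,d\nu$ over the measures $\nu$ obtained from $\delta_F$ by $k$ rounds of rank-one splitting, and one may require $\operatorname{supp}\nu\subset B_r\cup\{F\}$. For $F,G\in B_{4r}$, translating such a measure by $G-F$ gives a competitor for $f^{(k)}(G)$ supported in $B_{9r}$. Hence $f^{(k)}(G)\le f^{(k)}(F)+\Lambda|G-F|$. ∎

*Proof of Theorem A.* Take the system of Proposition 5.1. If $u^{(k)}\ge f^{rc}$ on $\mathcal N$, then $\mathcal Iu^{(k)}\ge\mathcal If^{rc}\ge f^{rc}$ everywhere. By (2.3) and the rank-one convexity of $f^{rc}$, also $u^{(k+1)}\ge f^{rc}$ on $\mathcal N$. This proves reliability by induction.

Under the additional hypotheses let $e_k:=\sup_{\mathcal N}(u^{(k)}-f^{(k)})$. Then $e_0=0$, and nodes outside $B_r$ contribute zero to every $e_k$. For $|G|\le3r+d$, the stencil $S(G)$ lies in $B_{4r}$, so
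$$\mathcal Iu^{(k)}(G)\le f^{(k)}(G)+e_k+c_0\Lambda d. \tag{5.3}$$

Let $z\in B_r$ be a node. Let $G_1=z+sR'$ and $G_2=z-tR'$ lie in $B_r$, where $s,t>0$ and $R'$ is a unit rank-one matrix. Let $\ell$ be the affine function on this line that agrees with $f^{(k)}$ at $G_1$ and $G_2$. Its slope is at most $\Lambda$ in absolute value.

Put $i:=\lceil s/d\rceil$ and $j:=\lceil t/d\rceil$, and choose $R\in\mathcal R_d$ with $|R-R'|\le d$. Then $f^{(k)}\le\ell+2\Lambda d$ at $z+idR'$ and at $z-jdR'$. Replacing $R'$ by $R$ moves these points by at most $(2r+d)d\le3rd$. Thus (2.3) and (5.3) yield
$$u^{(k+1)}(z)\le\ell(z)+e_k+(2+3r+c_0)\Lambda d.$$
The trivial splitting is covered by $u^{(k+1)}(z)\le u^{(k)}(z)\le f^{(k)}(z)+e_k$. Taking the infimum and using Lemma 5.2 gives
$$e_{k+1}\le e_k+(2+3r+c_0)\Lambda d.$$
The estimate follows from (5.3) with $k=L$. ∎

## 6. Proof of Theorem B

We need one more generic property, of Bertini type, and a covering argument.

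**Lemma 6.1.** *For almost every $P=(P_1,\dots,P_{N-1})$ there is a null Lagrangian $q$ that vanishes at all $P_i$ and satisfies $Dq\ne0$ on $\{q=0\}$.*

*Proof.* Let $\Sigma$ be the set of null Lagrangians that have $0$ as a critical value. It is measurable and invariant under multiplication by non-zero scalars. By Sard's theorem, it meets every line $\{q+c:c\in\mathbb R\}$ in a null set. So $\Sigma$ is null in the $N$-dimensional space of null Lagrangians.

Put
$$q_P(F):=\det\big(T(P_1),\dots,T(P_{N-1}),T(F)\big),$$
and let $O$ be the open set of those $P$ with $Dq_P(P_i)\ne0$ for all $i$. For $G\ne0$, the vectors $T(P_i)$ and $DT(P_i)G$ are independent. By (3.1), they can be completed to a basis by $N-2$ values of $T$. Hence the complement of $O$ is a finite union of proper algebraic sets, and is null.

The map $(P,t)\mapsto tq_P$ is a submersion on $O\times(0,\infty)$. Indeed, its derivative with respect to $P_i$ in a direction $G$ is a null Lagrangian that vanishes at $P_j$ for $j\ne i$ and equals $-t\,Dq_P(P_i)G$ at $P_i$. Its derivative with respect to $t$ is $q_P\ne0$, which vanishes at all $P_j$. For suitable directions these $N$ derivatives are independent.

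The preimage of $\Sigma$ is therefore null. By Fubini's theorem, $q_P\notin\Sigma$ for almost every $P$. ∎

Lebesgue's covering theorem [10, Chap. IV] states the following. If a $p$-dimensional cube is covered by finitely many open sets, none of which meets two opposite faces, then some point belongs to at least $p+1$ of them.

**Lemma 6.2.** *Consider a continuous reliable system with finite overlap $b$, and let $a\ge1$ be an integer. If $\#S(F)\ge a$ for all $F$, then $b\ge a+nm$. If $\#S(F)\ge a$ for all $F\notin\mathcal N$, then $b\ge a+nm-1$.*

*Proof.* Let $\rho$ be the radius of the system. For finite non-empty $J\subset\mathcal N$ put
$$U_J:=\Big\{F:\ \min_{z\in J}\varphi_z(F)>\max_{z\notin J}\varphi_z(F)\Big\}.$$
This set is open, since locally only finitely many $\varphi_z$ are non-zero. Its diameter is at most $2\rho$, and $F\in U_{S(F)}$ for every $F$. If $J\ne J'$ have the same cardinality, then $U_J\cap U_{J'}=\emptyset$, as one sees by comparing $\varphi_z$ and $\varphi_{z'}$ for $z\in J\setminus J'$ and $z'\in J'\setminus J$.

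In the first case, the sets $U_J$ with $a\le\#J\le b$ cover $\mathbb R^{n\times m}$ with multiplicity at most $b-a+1$. Lebesgue's theorem, applied to a finite subcover of a cube of side $3\rho$, gives $b-a+1\ge nm+1$.

In the second case, add pairwise disjoint open balls of radius at most $\rho$ about the nodes. This gives a cover of multiplicity at most $b-a+2$, so $b-a+2\ge nm+1$. ∎

*Proof of Theorem B.* There are countably many finite subfamilies of the nodes, and each has an absolutely continuous joint law. So almost surely the conclusions of Theorem C(i) and Lemma 6.1 hold for all subfamilies of the respective sizes. Fix such a node set and a reliable system on it.

(i) By (2.1), $F\in S(F)^{rc}$. If $\#S(F)\le N-n-m+1$, this forces $F\in S(F)\subset\mathcal N$.

(ii) By (i) and Lemma 6.2, the overlap is at least
$$(N-n-m+2)+nm-1=N+(n-1)(m-1).$$

(iii) Suppose $\#S(F)\le N-1$ for some $F$. Extend $S(F)$ to $N-1$ nodes and take $q$ from Lemma 6.1. Applying (2.1) to $\pm q$ gives
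$$q=\sum_zq(z)\varphi_z=\sum_{z\notin S(F)}q(z)\varphi_z .$$
Each $\varphi_z$ in the last, locally finite, sum attains its minimum $0$ at $F$. Therefore $q(F)=0$ and $Dq(F)=0$, contrary to the choice of $q$. Thus $\#S(F)\ge N$ for every $F$, and Lemma 6.2 shows that the overlap is at least $N+nm$. ∎

## 7. Two examples

The first example shows that (2.1) cannot simply be dropped. With piecewise affine interpolation, small violations can accumulate to an error that does not vanish with $d$.

**Example 7.1.** Let $n=m=2$ and $1/d\in5\mathbb N$, and take the nodes $d\mathbb Z^{2\times2}\cap[-1,1]^{2\times2}$. Run the iteration of [3, (2.2)], with multilinear interpolation replaced by piecewise affine interpolation on the Kuhn triangulation. Let
$$f(F):=\max\{\det F,\ |F|^2-6\}.$$
This function is coercive and polyconvex, and it equals $\det F$ on the cube. The iterates decrease to a limit $u$, since they are bounded below by $-2$. We claim that, for every such $d$,
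$$u(0)\le-\tfrac3{49},\qquad\text{whereas}\qquad f^{rc}(0)=0.$$

The direction $a\otimes a$ with $a=(3/5,4/5)$ is admissible in [3], and
$$a\otimes a=\tfrac9{25}M_1+\tfrac3{25}M_2+\tfrac4{25}M_3,$$
where
$$M_1=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad M_2=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad M_3=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
For an interior node $z$ and either choice of sign, the points $z$ and $z\pm dM_i$, $i=1,2,3$, are vertices of one Kuhn simplex. Write $\Delta_iv(z):=\frac12\big(v(z+dM_i)+v(z-dM_i)\big)-v(z)$. Splitting $z$ into $z\pm d\,a\otimes a$ and passing to the limit gives
$$\mathcal Lu(z)\ge0,\qquad\mathcal L:=9\Delta_1+3\Delta_2+4\Delta_3.$$

We have $\mathcal L\det=-3d^2$ and $\mathcal L|\cdot|^2=49d^2$. So $v:=\det+\frac3{49}(|\cdot|^2-1)$ satisfies $\mathcal Lv=0$, and $u\le f\le v$ at the boundary nodes. A maximum of $u-v$ at an interior node $z$ is also attained at $z+dM_3$, and hence eventually on the boundary. Thus $u\le v$ at all nodes, which proves the claim.

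The second example gives an explicit count in Kirchheim's theorem on maps with finitely many gradients [11].

**Example 7.2.** *There are a non-empty open set of $N$-tuples $K$ and a ball in $\mathbb R^{n\times m}$ with the following property. For every such $K$, every $F$ in the ball and every bounded open $\Omega\subset\mathbb R^m$, some Lipschitz map $u$ satisfies $\nabla u\in K$ a.e. in $\Omega$ and $u(x)=Fx$ on $\partial\Omega$.* For almost all of these tuples, all pairwise differences have full rank.

We use the following case of [16, Thm. 3.2]. Suppose that $O_0,O_1,\dots$ are open sets, that every point of $O_k$ lies in the hull of a finite subset of $O_{k+1}$, and that $\sup_{G\in O_k}\operatorname{dist}(G,K)\to0$. Then such a map exists for every $F\in O_0$.

Let $K=K(t)$ with $t\in(0,\tau)^{N\times nm}$, as in Section 4. Put $O_0:=\operatorname{int}H$ and, for $k\ge1$,
$$O_k:=\bigcup_{i=1}^N\Big\{V_i(t'):\ \tfrac{k-1}{k}\,t<t'<\tfrac{k}{k+1}\,t\ \text{ componentwise}\Big\}.$$
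These sets are open and approach $K$. By (4.4), $O_k\subset K(t'')^{rc}$ for any $t''$ in the range that defines $O_{k+1}$, and $K(t'')\subset O_{k+1}$. The quoted theorem therefore applies.
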